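# Honest Confidence Sets in Nonparametric IV Regression for Almost Every Smooth Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how narrow an honest uniform confidence set can be in nonparametric instrumental variable regression when only smoothness is assumed. The results hold for almost every Hölder density of regressors and instruments, in the prior-free sense of prevalence. No completeness, source, link or stability condition is imposed. We find the exact exponent of the optimal diameter, except for exactly identified models with sufficiently smooth densities. There we prove that no single exponent is typical, and we find the sharp range. Unless instruments outnumber regressors, the optimal band shrinks polynomially more slowly than the $L_2$ error. The familiar equality of the two rates is therefore exceptional. One band, with finite-sample coverage under every design, attains the optimal exponent. In all dimensions, a fixed structural function violates the source condition used for Tikhonov confidence sets at almost every design, and a fixed linear functional has no honest root-$n$ interval.

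**JEL classification:** C14, C36.

## 1 Introduction

We study the best possible uniform inference on $\varphi$ in the nonparametric instrumental variable (NPIV) model

$$Y=\varphi(Z)+U,\qquad \mathbb E[U|W]=0,\tag{1}$$

with regressors $Z\in[0,1]^p$ and instruments $W\in[0,1]^q$. We call the density $f$ of $(Z,W)$ the *design*. The difficulty of the problem is governed by the operator $(Th)(w)=\int h(z)f(z,w)\,dz$.

Babii (2020) asks which restrictions are needed for honest inference in such models. His class has three ingredients: $\varphi$ has Hölder smoothness $t$, the design has Hölder smoothness $s$, and $\varphi=(T^*T)^\beta T^*\psi$ for some $\beta>0$. The first two are familiar. The third ties the structural function to the singular functions of an unknown operator. Other approaches replace it by link or stability conditions, which also require the operator to be aligned with a smoothness scale. It is natural to ask whether such alignment is typical, and what inference is possible for a typical design.

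We answer both questions. Almost every design of smoothness $s$ is complete, even if $q<p$. It is mildly ill-posed, of degree at most

$$A=\frac p2+s\Big(1\vee\frac pq\Big).$$

Existing theory would then suggest bands of diameter $n^{-t/(2t+2A+p)}$, up to logarithms. For $q\le p$ this rate is attainable in $L_2$, but no honest band attains it, even if the design is known. For example, when $q<p$ the optimal diameter is $n^{-b+o(1)}$ with

$$b=\frac{t(2t+p)}{4(t+p)(t+A)}<\frac{t}{2t+2A+p}.$$

The reason is a masking effect. A narrow spike in $\varphi$ leaves a trace in the moment conditions. For almost every design, most of that trace can be cancelled by a small, rapid oscillation spread over the whole cube. A Hölder ball restricts only the height of this oscillation, so the oscillation can carry much more energy than a spike of the same frequency. When $T$ is diagonal in the wavelet basis, different frequencies cannot cancel and the effect is absent.

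**Contribution and related literature.** Rates in $L_2$ under source or link conditions are obtained by Hall and Horowitz (2005), Chen and Reiss (2011), Darolles et al. (2011), Meunier et al. (2024) and Han, Lane and Sokullu (2026). Uniform bands are constructed by Horowitz and Lee (2012), Babii (2020) and Lob, Singh and Vijaykumar (2025).

The strongest optimality results are those of Chen and Christensen (2018) and Chen, Christensen and Kankanala (2025). They show that the sup-norm rate equals the $L_2$ rate up to logarithms, and they give data-driven bands attaining it. Their upper bounds assume stability of the sieve approximation error under $T$. Theorem 3.2 shows that this conclusion fails for almost every design when $q\le p$, and gives the rates that replace it.

Genericity has mainly been used to support identification. Andrews (2017) proves prevalence of completeness in certain families of distributions. Chen et al. (2014) randomize singular values while holding singular functions fixed, and note that this does not control the strength of identification. Stinchcombe (n.d.) applies prevalence to the existence of a solution. Severini and Tripathi (2012) show that a range condition is necessary for root-$n$ estimation of a linear functional, and Graham and Rotnitzky (2026) study local inference when it holds. Theorem 3.4 gives the rates for functionals at a typical design, where it fails.

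Several tools are borrowed. The confidence set inverts moment tests, as in Anderson and Rubin (1949). Its weights solve the bias–variance problem of Donoho (1994) and Armstrong and Kolesár (2018), with an estimated operator. The lower bounds use the reduction to a known operator of Chen and Reiss (2011). Conditioning an arbitrary matrix by adding noise is the idea of smoothed analysis (Sankar, Spielman and Teng, 2006). The new ingredients are the masking construction and the matching stability inequality, both valid around an arbitrary smooth design.

Section 2 defines honesty and prevalence. Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Lebesgue $L_2$ norm and the associated operator norm, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\mathcal R(\cdot)$ for the range. The Hölder space is $C^t$, and $C^t_M$ is its ball of radius $M$.

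We use boundary-corrected tensor wavelets of regularity greater than $t+s+p+1$ (Cohen, Daubechies and Vial, 1993). A *level* is an element of $\{J_0,2J_0,4J_0,\dots\}$, where $J_0$ is a fixed power of two. The letters $J,K,L,N$ denote levels. On $[0,1]^p$, let $P_J$ be the projection on the wavelet space of dimension $J^p$. Put $Q_J=P_J-P_{J/2}$ and $Q_{J_0}=P_{J_0}$. The rank of $Q_J$ lies between $J^p/2$ and $J^p$. A basis function $e\in\mathcal R(Q_L)$ has level $L(e)=L$. The same symbols are used on $[0,1]^q$.

## 2 Honest uniform confidence sets

Fix $t,M,\bar U>0$ and $\gamma\in(0,1/2)$. We observe $n$ independent copies of $(Y,Z,W)$. Let $\mathcal P$ consist of all models (1) with $\varphi\in C^t_M$ and $|U|\le\bar U$. The law of $(Z,W)$ is unrestricted, so $\varphi$ need not be identified. Let $\mathcal P_f$ be the subclass with design $f$.

A band $C_n=[C_l,C_u]$ is *honest* over a class if, for every model in that class,

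$$\Pr\big(\varphi(z)\in C_n(z)\text{ for all }z\big)\ge1-\gamma .$$

Its diameter is $|C_n|_\infty=\|C_u-C_l\|_\infty$. Our benchmark is the best band available to someone who knows the design:

$$d_n(f)=\inf\Big\{\sup_{\mathcal P_f}\mathbb E|C_n|_\infty:\ C_n\text{ is honest over }\mathcal P_f\Big\}.$$

For $\rho\in L_2$, define $d_n(f,\rho)$ in the same way, using confidence intervals for $\langle\rho,\varphi\rangle$.

We use the notion of "almost every" due to Christensen (1972) and Hunt, Sauer and Yorke (1992). A Borel subset of a complete metric vector space is *shy* if some tight probability measure gives mass zero to all its translates. Subsets of such sets are also called shy. In finite dimensions these are the Lebesgue null sets. Countable unions of shy sets are shy, and nonempty open sets are not. In particular, the measure used to verify shyness does not affect which properties are typical.

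A property holds for *almost every design of smoothness $s$* if the strictly positive $F\in C^s([0,1]^{p+q})$ for which $f=F/\int F$ lacks the property form a shy set. All such statements below also hold in the separable Fréchet space $C^{s-}=\bigcap_{r<s}C^r$.

The proofs give a concrete version. We construct one Gaussian random function $G\in C^s$. For every $F_0\in C^{s-}$ and every $\delta>0$, the conclusions hold almost surely for $F=F_0+\delta G$ on the event that $F$ is positive.

## 3 Nonparametric IV

### 3.1 The model

The only further assumption concerns smoothness.

**Assumption 3.1.** $s>0$ and $t\ge p\vee q$.

The strength of masking is described by the two numbers

$$m_-=\begin{cases}s,&q<p,\\ s\wedge (q/2),&q\ge p,\end{cases}\qquad m_+=\begin{cases}s,&q\le p,\\ s\wedge (q/2),&q>p.\end{cases}$$

They coincide unless $p=q<2s$. Put

$$\theta=\frac{p}{2q(t+A)},\qquad b(m)=t\min\Big\{\frac1{2(t+s+p)},\ \frac{1/2-m\theta}{t+s+p-m}\Big\}.$$

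### 3.2 Ill-posedness and regularization bias

**Proposition 3.1.** *Let $s>0$ and $p,q\ge1$.*

*(i) For almost every design of smoothness $s$, the operator $T$ is injective on $L_2$, and $\|h\|\le J^{A+o(1)}\|Th\|$ for all $h\in\mathcal R(P_J)$.*

*(ii) Fix $\varphi\in L_2\setminus\{0\}$. For almost every design of smoothness $s$,*

$$\varphi\notin\mathcal R\big((T^*T)^{\nu/2}\big)\quad\text{for all }\nu>1-\frac{m_-p}{qA}.$$

*In particular, $\varphi\notin\mathcal R(T^*)$.*

Thus $\varphi=(T^*T)^\beta T^*\psi$ holds only on a shy set of designs, even when $\varphi$ is a linear function. A Tikhonov bias of order $\alpha^{\nu/2}$, where $\alpha$ is the regularization parameter, implies the source condition for every smaller exponent. Hence the bias at a typical design is not even $O(\alpha^{1/2})$.

### 3.3 Honest confidence sets

Split the sample into halves $I_1$ and $I_2$. Let $\bar N$ be the smallest level with $\bar N\ge n^{1/(2t)}$. For every level $K$ with $K^q\le n$, define $\hat T_{iK}:\mathcal R(P_{\bar N})\to\mathcal R(P_K)$ by

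$$\langle\psi,\hat T_{iK}h\rangle=\frac1{|I_i|}\sum_{l\in I_i}\psi(W_l)h(Z_l),\qquad i=1,2.$$

On $\mathcal R(P_{\bar N})$ consider the dual pair of norms

$$|h|_t=\max_eL(e)^{t+p/2}|\langle h,e\rangle|,\qquad |u|_t^*=\sum_eL(e)^{-t-p/2}|\langle u,e\rangle|.$$

For each basis function $e\in\mathcal R(P_{\bar N})$, let $\hat\psi_{K,e}$ be the solution of smallest norm to

$$\min_{\psi\in\mathcal R(P_K)}\Big\{n^{-1/2}\|\psi\|+|e-\hat T_{1K}^*\psi|_t^*\Big\}.\tag{2}$$

Let $\Psi$ be the list of all these functions, together with all basis functions on $[0,1]^q$ whose level satisfies $K^q\le n$. Its length $|\Psi|$ is polynomial in $n$. Let $\hat\Phi_n$ be the convex set of all $\phi\in C_M^t$ such that, for every $\psi\in\Psi$,

$$\Big|\sum_{l\in I_2}\psi(W_l)\{Y_l-\phi(Z_l)\}\Big|\le\bar U\Big(2\log\frac{2|\Psi|}\gamma\sum_{l\in I_2}\psi(W_l)^2\Big)^{1/2}.\tag{3}$$

If this set is empty, replace it by $\{0\}$. The band and its expected diameter are

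$$\hat C_n(z)=\Big[\inf_{\phi\in\hat\Phi_n}\phi(z),\ \sup_{\phi\in\hat\Phi_n}\phi(z)\Big],\qquad\hat d_n(f)=\sup_{\mathcal P_f}\mathbb E|\hat C_n|_\infty.$$

The construction does not use $f$. It needs only an upper bound on $s$, to choose the wavelets.

**Theorem 3.1.** *For every $n\ge2$ and every model in $\mathcal P$, we have $\Pr(\varphi\in\hat\Phi_n)\ge1-\gamma$. In particular, $\hat C_n$ is honest over $\mathcal P$.*

The next theorem is the main result. The $o(1)$ terms may depend on the design.

**Theorem 3.2.** *Under Assumption 3.1, the following hold for almost every design of smoothness $s$.*

*(i) We have*

$$n^{-b(m_-)-o(1)}\le d_n(f)\le\hat d_n(f)\le n^{-b(m_+)+o(1)}.$$

*The two exponents are equal unless $p=q<2s$.*

*(ii) If $p=q<2s$ and $t\ge2p$, we still have $\hat d_n(f)\le n^{o(1)}d_n(f)$.*

*(iii) If $q\le p$, the expected $L_2$ diameter of $\hat\Phi_n$ is at most $n^{-t/(2t+2A+p)+o(1)}$, uniformly over $\mathcal P_f$, whereas $b(m_-)<t/(2t+2A+p)$.*

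The range of exponents in (i) cannot be narrowed.

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $p=q<2s$. For each $m\in\{m_-,m_+\}$, the positive $F\in C^{s-}$ for which $d_n(f)=n^{-b(m)+o(1)}$ form a set that is not shy.*

The confidence set $\hat\Phi_n$ also gives intervals for linear functionals.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds, and fix $\rho\in L_2\setminus\{0\}$. For almost every design of smoothness $s$,*

$$d_n(f,\rho)\ge n^{-1/2+m_-\theta-o(1)}.$$

*If $\rho\in C^{s+p}$, the honest interval $\{\langle\rho,\phi\rangle:\phi\in\hat\Phi_n\}$ has expected length at most $n^{-1/2+m_+\theta+o(1)}$, uniformly over $\mathcal P_f$.*

Here $\rho$ is fixed before the design. The theorem does not concern functionals such as $\mathbb E\varphi(Z)$, whose weight depends on $f$.

The table lists the exponents in the main cases.

| Case | Uniform band | Smooth linear functional |
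|---|---|---|
| $q<p$, or $q=p\ge2s$ | $\dfrac{t(2t+p)}{4(t+p)(t+A)}$ | $\dfrac{2t+p}{4(t+A)}$ |
| $q=p<2s$ | between the entry above and $\dfrac{2t(t+s)}{(2t+2s+p)^2}$ | between the entry above and $\dfrac{t+s}{2t+2s+p}$ |
| $p<q\le2s$ | $b(q/2)$ | $\dfrac{t+s}{2t+2s+p}$ |

For instance, take $p=q=1$, $t=1$ and $s=1/2$. The $L_2$ diameter shrinks with exponent at least $1/5$, the optimal band with exponent $3/16$, and the optimal interval for $\int\varphi$ with exponent $3/8$.

When $q>p$, the band has the classical exponent $t/(2t+2A+p)$ exactly when $(q-p)(2t+2s+p)\ge p^2$. For a scalar regressor, a second instrument therefore restores the classical rate for bands. No number of instruments restores the root-$n$ rate for functionals.

## 4 Conclusions

Honest inference in NPIV needs no restriction on the operator. For almost every design, smoothness alone determines the optimal exponent or its sharp range. These exponents differ from those obtained under alignment conditions, because high frequencies can mask low ones.

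The results have limits. They identify exponents, not logarithmic factors or constants. The band requires $t$, $M$ and $\bar U$, and its optimality is proved only for $t\ge p\vee q$, or $t\ge2p$ when $p=q<2s$. Prevalence also says nothing about a particular structured design, such as a convolution. In such a model an alignment condition may hold, but it has to be justified by that structure.

## References

Anderson, T. W. and H. Rubin (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

Andrews, D. W. K. (2017). Examples of $L^2$-complete and boundedly-complete distributions. *J. Econometrics* 199, 213–220.

Armstrong, T. B. and M. Kolesár (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Babii, A. (2020). Honest confidence sets in nonparametric IV regression and other ill-posed models. *Econometric Theory* 36, 658–706. arXiv:1611.03015.

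Chen, X., V. Chernozhukov, S. Lee and W. K. Newey (2014). Local identification of nonparametric and semiparametric models. *Econometrica* 82, 785–809.

Chen, X. and T. Christensen (2018). Optimal sup-norm rates and uniform inference on nonlinear functionals of nonparametric IV regression. *Quant. Econ.* 9, 39–84.

Chen, X., T. Christensen and S. Kankanala (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Rev. Econ. Stud.* 92, 162–196.

Chen, X. and M. Reiss (2011). On rate optimality for ill-posed inverse problems in econometrics. *Econometric Theory* 27, 497–521.

Christensen, J. P. R. (1972). On sets of Haar measure zero in abelian Polish groups. *Israel J. Math.* 13, 255–260.

Cohen, A., I. Daubechies and P. Vial (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1, 54–81.

Darolles, S., Y. Fan, J.-P. Florens and E. Renault (2011). Nonparametric instrumental regression. *Econometrica* 79, 1541–1565.

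Davidson, K. R. and S. J. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Giné, E. and R. Nickl (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models.* Cambridge University Press.

Graham, E. and A. Rotnitzky (2026). On local inference for functionals of ill-posed inverse problems. arXiv:2610.19350.

Hall, P. and J. L. Horowitz (2005). Nonparametric methods for inference in the presence of instrumental variables. *Ann. Statist.* 33, 2904–2929.

Han, S., S. Lane and S. Sokullu (2026). Weak identification in nonparametric instrumental variables models. arXiv:2612.39251.

Horowitz, J. L. and S. Lee (2012). Uniform confidence bands for functions estimated nonparametrically with instrumental variables. *J. Econometrics* 168, 175–188.

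Hunt, B. R., T. Sauer and J. A. Yorke (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. Amer. Math. Soc.* 27, 217–238.

Lob, M., R. Singh and S. Vijaykumar (2025). Uniform inference for kernel instrumental variable regression. arXiv:2511.21603.

Meunier, D., Z. Li, T. Christensen and A. Gretton (2024). Nonparametric instrumental regression via kernel methods is minimax optimal. arXiv:2411.19653.

Sankar, A., D. A. Spielman and S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 446–476.

Severini, T. A. and G. Tripathi (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. *J. Econometrics* 170, 491–498.

Stinchcombe, M. B. (n.d.). Some genericity analyses in nonparametric statistics. Working paper, University of Texas at Austin.

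Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

# APPENDIX

## A.1 Wavelets and concentration inequalities

We use the following standard properties, for $0<r\le t+s+p$ (Giné and Nickl, 2016, Section 4.3).

- **(W1)** $\|P_Jh\|_\infty\le C\|h\|_\infty$ and $\|h-P_Jh\|_\infty\le CJ^{-r}\|h\|_{C^r}$.
- **(W2)** If $h\in\mathcal R(P_J)$, then $\|h\|_{C^r}\le CJ^r\|h\|_\infty$ and $\|h\|_\infty\le CJ^{p/2}\|h\|$. Hence $\|h\|_\infty$ is at most twice the maximum of $|h|$ on a fixed grid of $CJ^p$ points.
- **(W3)** $\|Q_Lh\|_\infty\asymp L^{p/2}\max_{L(e)=L}|\langle h,e\rangle|$.

We also use three probability bounds.

- **(P1)** The smallest singular value of a $k\times l$ standard Gaussian matrix, $k\ge l$, is at least $\sqrt k-\sqrt l-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).
- **(P2)** If $u$ is uniform on the unit sphere of $\mathbb R^k$, then $\Pr(|\langle u,y\rangle|>x\|y\|)\le2e^{-kx^2/2}$. For $k\ge3$, the law of $\langle u,y\rangle$ is symmetric and unimodal.
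- **(P3)** Let $\bar X$ be the mean of $n$ independent copies of a $k\times l$ matrix $X$ with $\|X\|\le B$ and $\|\mathbb EXX^*\|\vee\|\mathbb EX^*X\|\le V$. Then $\Pr(\|\bar X-\mathbb EX\|>x)\le(k+l)\exp\{-nx^2/(2V+4Bx/3)\}$ (Tropp, 2012, Theorem 1.6).

## A.2 General operators

### A.2.1 Stability and masking

We write $x\preceq y$ if, for every $\eta>0$, we have $x\le J^\eta y$ for all large $J$. This is uniform in the other levels and functions appearing in the inequality, but may depend on the operator. For $0<m\le s$ put

$$\Gamma_m(L,J)=L^{s+p/2}\big(1\vee J^{p/q}/L\big)^m .$$

This is nondecreasing in $L$ and $m$, and is at most $J^A$ for $L\le J$. We use it only when $m=s$ or $q\ge p$, and then $\Gamma_m(J,J)=J^A$. Let $K(J)$ be the smallest level that is at least $64J^{(p\vee q)/q}$, and put

$$R_J(h)=\|P_{K(J)}Th\|+J^{-A}\|h-P_Jh\|.$$

Consider three properties of the integral operator $T$ with kernel $F$.

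**(S$_m$)** For all $L\le J$ and $h\in L_2$, we have $\|Q_Lh\|\preceq\Gamma_m(L,J)R_J(h)$.

**(M$_m$)** For all $L<J$ there are $g\in\mathcal R(Q_L)$ and $v\in\mathcal R(P_J-P_L)$ such that $\|g\|=1$, $\|g\|_\infty\ge L^{p/2}/2$ and

$$\|T(g+v)\|+J^{-A}\|v\|_\infty\preceq1/\Gamma_m(L,J).\tag{A.1}$$

**(M$_m^\rho$)** For some fixed basis function $g$ of level $L$, and all large $J$, there is $v\in\mathcal R(P_J-P_L)$ satisfying (A.1) and $1\preceq|\langle\rho,g+v\rangle|$.

For fixed $\eta,J,L$, each requirement is a closed condition on $F$. For the last two this follows because $(g,v)$ ranges over a compact set. The three properties therefore define Borel sets. They are unchanged when $F$ is multiplied by a positive constant.

In the rest of Section A.2, $f\in C^{s-}$ is a positive design and Assumption 3.1 holds. Given $n$, choose levels $J$ and $L_m$ with

$$J^{t+A}\asymp\sqrt n,\qquad L_m^{t+p/2}\,\Gamma_m(L_m,J)\asymp\sqrt n.\tag{A.2}$$

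Then $J^{p/q}\asymp n^\theta$, $L_m=o(J)$ and $L_m^{-t}\asymp n^{-b(m)}$.

### A.2.2 Lower bounds

**Lemma A.1.** *There is $c>0$, not depending on $n$, such that $\|h\|_{C^t}\le c$ and $\|Th\|\le cn^{-1/2}$ imply $d_n(f)\ge c\|h\|_\infty$ and $d_n(f,\rho)\ge c|\langle\rho,h\rangle|$.*

*Proof.* Let $\mathbb P_h$ have design $f$, with $Y\in\{\pm\bar U/2\}$ and $\mathbb E[Y|Z,W]=(Th)(W)/f_W(W)$. If $c\le M\wedge\bar U/2$, this is a model in $\mathcal P_f$ with structural function $h$. Moreover,

$$\chi^2(\mathbb P_h,\mathbb P_0)=4\bar U^{-2}\int(Th)^2/f_W\le Cc^2/n.$$

For small $c$, the total variation distance between the $n$-fold products is at most $(1-2\gamma)/2$. Under $\mathbb P_0$, an honest band then contains both $0$ and $h$ with probability at least $(1-2\gamma)/2$. The same argument applies to intervals. ∎

**Theorem A.1.** *Property (M$_m$) implies $d_n(f)\ge n^{-b(m)-o(1)}$. Property (M$_m^\rho$) implies $d_n(f,\rho)\ge n^{-1/2+m\theta-o(1)}$.*

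*Proof.* Fix $\eta>0$ and put $h=J^{-\eta}n^{-1/2}\Gamma_m(L,J)(g+v)$. By (A.1), $\|Th\|=o(n^{-1/2})$. By (A.1) and (W2), the contribution of $v$ to $\|h\|_{C^t}$ is $\preceq J^{-\eta}n^{-1/2}J^{t+A}\asymp J^{-\eta}$.

For the first claim take $L=L_m$. By (A.2) and (W2), the contribution of $g$ to $\|h\|_{C^t}$ is $O(J^{-\eta})$. Since $P_L(g+v)=g$, (W1) gives $\|h\|_\infty\ge cJ^{-\eta}L_m^{-t}$.

For the second claim, $L$ and $g$ are fixed and $\Gamma_m(L,J)\asymp n^{m\theta}=o(\sqrt n)$. Thus $\|h\|_{C^t}\to0$ and $J^{-\eta}n^{-1/2+m\theta}\preceq|\langle\rho,h\rangle|$.

In both cases apply Lemma A.1 and let $\eta\to0$. ∎

### A.2.3 Coverage and upper bounds

*Proof of Theorem 3.1.* Condition on the first half of the sample and on $(W_l)_{l\in I_2}$. The list $\Psi$ is then fixed. The errors $U_l$, $l\in I_2$, are independent, centered and bounded by $\bar U$. By Hoeffding's inequality, $\varphi$ violates each inequality in (3) with probability at most $\gamma/|\Psi|$. A union bound finishes the proof. ∎

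**Theorem A.2.** *Suppose that (S$_m$) holds. Then, uniformly over $\mathcal P_f$:*

*(a) $\hat d_n(f)\preceq n^{-b(m)}$.*

*(b) For $\rho\in C^{s+p}$, the interval in Theorem 3.4 has expected length $\preceq n^{-1/2+m\theta}$.*

*(c) If $ts\ge qA$, then $\hat d_n(f)\preceq d_n(f)$.*

*(d) If $q\le p$, the expected $L_2$ diameter of $\hat\Phi_n$ is $\preceq n^{-t/(2t+2A+p)}$.*

*Proof.* Let $K$ be the smallest level that is at least $64J^{t/q}$. Assumption 3.1 gives $K\ge K(J)$ and $K^q+\bar N^p\le C\sqrt n$. Write $\hat T_i=\hat T_{iK}$ and $E_i=\hat T_i-P_KTP_{\bar N}$. For $u\in\mathcal R(P_{\bar N})$ put

$$D(u)=\|P_KTu\|+n^{-1/2}|u|_t .$$

By (W3) and (A.2), $R_J(u)\le CD(u)$. Together with (S$_m$), this gives

$$\|Q_Lu\|\preceq\Gamma_m(L,J)D(u)\quad(L\le J),\qquad\|Q_Lu\|\le C(J/L)^tJ^AD(u)\quad(L>J).\tag{A.3}$$

*Step 1: estimation of the operator.* Apply (P3) to $\hat T_iQ_L$, with $B=C(K^qL^p)^{1/2}$ and $V=C(K^q+L^p)$. Apply it also to the Gram matrix of the instrument basis, with $B=V=CK^q$. These values follow from (W2) and the boundedness of $f$. For large $n$, with probability at least $1-1/n$,

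$$\|E_iQ_L\|\le C\sqrt{\frac{(K^q+L^p)\log n}n},\qquad\frac1{|I_2|}\sum_{l\in I_2}\psi(W_l)^2\le C\|\psi\|^2$$

for all $L\le\bar N$ and $\psi\in\mathcal R(P_K)$. This event depends only on the $(Z_l,W_l)$. Its complement contributes $O(1/n)$ to each expectation, so we work on the event.

Sum over $L$, using (A.3), $K^q\asymp J^t$ and $t\ge p$. This gives

$$\|E_iu\|\preceq n^{-1/2}J^{t/2+A}D(u)\asymp J^{-t/2}D(u).\tag{A.4}$$

Hence, for large $n$,

$$D(u)\le2\big(\|\hat T_iu\|+n^{-1/2}|u|_t\big).\tag{A.5}$$

*Step 2: the weights.* By the minimax theorem, the value of (2) equals

$$\max\{\langle e,u\rangle:\ |u|_t\le1,\ \|\hat T_1u\|\le n^{-1/2}\}.$$

By (A.5), this is at most $4x_e$, where $x_e=\max\{\langle e,u\rangle:D(u)\le n^{-1/2}\}$.

*Step 3: two elements of the confidence set.* Let $\phi,\phi'\in\hat\Phi_n$ and $h=P_{\bar N}(\phi-\phi')$. Then $|h|_t\le C$ and $\|\phi-\phi'-h\|_\infty\le Cn^{-1/2}$. By (3),

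$$|\langle\psi,\hat T_2h\rangle|\preceq n^{-1/2}\|\psi\|\qquad\text{for }\psi\in\Psi\cap\mathcal R(P_K).$$

Applying this to the $K^q$ basis functions gives $\|\hat T_2h\|\preceq n^{-1/2}J^{t/2}$. Then (A.5) and (A.4) give $\|E_ih\|\preceq n^{-1/2}$. With $\hat\psi=\hat\psi_{K,e}$, write

$$\langle e,h\rangle=\langle e-\hat T_1^*\hat\psi,h\rangle+\langle\hat\psi,\hat T_2h\rangle+\langle\hat\psi,(E_1-E_2)h\rangle.$$

In absolute value, each term is $\preceq$ the value of (2). Therefore

$$|\langle e,h\rangle|\preceq x_e\quad\text{for every basis function }e\in\mathcal R(P_{\bar N}).\tag{A.6}$$

*Step 4: conclusions.* By (A.3), (A.6) and (W3),

$$\|Q_Lh\|_\infty\preceq n^{-1/2}L^{p/2}\Gamma_m(L,J),\qquad L\le J.\tag{A.7}$$

For (a), sum (A.7) over $L\le L_m$ and bound the remainder by $CL_m^{-t}$.

For (b), combine (A.7) with $\|Q_L\rho\|\le CL^{-s-p}$. The levels $L\le J$ contribute $\preceq n^{-1/2}J^{mp/q}$. The remaining levels contribute $O(J^{-t-s-p})$, which is smaller because $A\le s+p/2+mp/q$.

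For (c), let $u$ maximize $\|u\|_\infty$ subject to $D(u)\le n^{-1/2}$. Constant functions show that $\|u\|_\infty\ge cn^{-1/2}$. By (W1) and (W3), $L(e)^{p/2}x_e\le C\|u\|_\infty$ for all $e$. So (A.6) gives $\hat d_n(f)\preceq\|u\|_\infty$. Next, $\|u\|_{C^t}\le C\log n$ by (W2) and (W3). By (W1) applied to $f$, and by (A.3),

$$\|(I-P_K)Tu\|\preceq K^{-s}\|u\|\preceq J^{A-ts/q}n^{-1/2}\le n^{-1/2}.$$

Thus Lemma A.1 applies to $n^{-\eta}u$ for every $\eta>0$ and all large $n$. This proves (c).

For (d), take a level $J'\asymp n^{1/(2t+2A+p)}$. Since $q\le p$, we have $K(J')^q\asymp (J')^p$. Step 3 gives $\|P_{K(J')}Th\|\preceq n^{-1/2}(J')^{p/2}$. Property (S$_m$) at level $J'$ then gives $\|h\|\preceq n^{-1/2}(J')^{A+p/2}+(J')^{-t}$. ∎

## A.3 Almost every design

### A.3.1 The perturbation

Put $\lambda(N)=\log_2(2N)$ and

$$\sigma_{KJ}=\lambda(K\vee J)^{-3}(K\vee J)^{-s}K^{-q/2}J^{-p/2}.$$

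With independent standard normal variables $\xi_{e'e}$, define

$$G(z,w)=\sum_{K,J}\sigma_{KJ}\sum_{L(e')=K,\ L(e)=J}\xi_{e'e}\,e(z)e'(w).$$

Let $N=K\vee J$. By (W2), the term indexed by $(K,J)$ has pointwise standard deviation at most $C\lambda(N)^{-3}N^{-s}$. By (W2) on $[0,1]^{p+q}$ and the Gaussian maximal inequality, its expected $C^s$ norm is at most $C\lambda(N)^{-5/2}$. There are at most $2\lambda(N)$ terms for each $N$. The series therefore converges absolutely in $C^s$ almost surely, and its law is tight.

Fix $F_0\in C^{s-}$, with operator $T_0$. Identify $G$ with its integral operator, and write $T=T_0+G$ and $T_{KJ}=Q_KTQ_J$.

By (W1), the supremum of $N^s\|Q_KT_0Q_J\|_{HS}$ over $K\vee J=N$ is at most $N^{o(1)}$. This is uniform over compact sets of $F_0$ in $C^{s-}$. Take the least concave majorant of the positive part of its logarithm, as a function of $\log N$. This gives a nondecreasing bound $\ell_0(N)\ge1$ with $\ell_0(2N)/\ell_0(N)\to1$. Set $\ell=\ell_0\lambda^2$ and $\omega(N)=\ell(N)N^{-s}$. Then

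$$H^2:=\sum_{K,J}\omega(K\vee J)^{-2}\|T_{KJ}\|_{HS}^2<\infty\quad\text{almost surely},\tag{A.8}$$

because its expectation is finite. We will also use that $\ell(N)=N^{o(1)}$ and that, for each $r>0$,

$$\sum_{N\ge L}\ell(N)N^{-r}\le C_r\,\ell(L)L^{-r}.$$

The next two propositions rest on Lemmas A.2–A.4, which are stated and proved in Section A.4.

### A.3.2 Stability

**Proposition A.1.** *Almost surely, $T$ satisfies (S$_{m_+}$).*

*Proof.* Write $R=R_J(h)$. Apply Lemma A.2 with the smallest $K$ such that $K^q\ge64J^p$. Only levels $N>J$ occur in its sum. For $L\le J$ we obtain

$$\|Q_Lh\|\preceq(K\vee L)^sL^{p/2}\Big\{\|Q_KTh\|+K^{-q/2}(K\vee J)^{-s}\|h-P_Jh\|\Big\}.$$

Since $K\asymp J^{p/q}$, this is (S$_s$), for all $p$ and $q$.

It remains to prove (S$_{q/2}$) when $q>p$ and $s>q/2$. Here $A=s+p/2$. Fix a small $\eta>0$, let $L_0$ be the smallest level that is at least $J^\eta$, and put

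$$S=\max_{L_0\le N\le J}N^{-s}\|Q_Nh\|.$$

For $L\le J$, apply Lemma A.2 with $K=L\vee L_0$. For large $J$ we have $64K^p\le K^q$, so the lemma applies and only levels $N>K$ occur. Splitting the sum at $J$ gives

$$\|Q_Lh\|\preceq K^{s+p/2}\big\{R+K^{-q/2}(S+J^{p/2}R)\big\}.\tag{A.9}$$

Divide by $L^s$ and maximize over $L_0\le L\le J$. This yields

$$S\preceq J^{p/2}R+J^{-\eta(q-p)/2}S,$$

so $S\preceq J^{p/2}R$. Substituting in (A.9),

$$\|Q_Lh\|\preceq\Gamma_{q/2}(K,J)R\le CJ^{\eta(s+p/2)}\Gamma_{q/2}(L,J)R.$$

Since $\eta$ is arbitrary, the claim follows. ∎

### A.3.3 Masking

**Proposition A.2.** *Almost surely, $T$ satisfies (M$_{m_-}$). For each $\rho\ne0$, it almost surely satisfies (M$_{m_-}^\rho$).*

*Proof.* For the first claim take $g$ from Lemma A.3. For the second take a fixed basis function with $\langle\rho,g\rangle\ne0$. In both cases $g$ depends only on $GQ_L$, and

$$\|Q_NTg\|\le CHL^{-p/2}\omega(N\vee L)\quad\text{for all }N.\tag{A.10}$$

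Fix a small $\eta>0$. For each $J$ we use Lemma A.4 at most $\lambda(J)^2$ times, always at a level of at least $J^\eta$. By the Borel–Cantelli lemma, almost surely none of its exceptional events occurs for large $J$.

*Case $q\ge p$.* Here $m=s\wedge(q/2)$ and $A=s+p/2$. Let $K$ be the largest level with $64K^q\le J^p$. If $L\ge K$, take $v=0$. Then (A.10) gives $\|Tg\|\preceq L^{-s-p/2}\asymp1/\Gamma_m(L,J)$.

If $L<K$, apply Lemma A.4 with $r=P_KTg$. Then

$$\|v\|_\infty\preceq J^sL^{-p/2}\max_{N\le K}N^{q/2}(N\vee L)^{-s}=J^sK^{q/2}L^{-s-p/2}(L/K)^m\asymp\frac{J^A}{\Gamma_m(L,J)}.$$

Also $P_KT(g+v)=0$. Summing (A.10) and (A.13) over $N>K$ gives

$$\|T(g+v)\|\preceq K^{-s}L^{-p/2}+J^{-A}\|v\|\preceq1/\Gamma_m(L,J).$$

*Case $q<p$.* Here $m=s$, and we cancel in several steps. Let $J_1$ be the smallest level that is at least $2L\vee J^\eta$. Let $K_i$ be the largest level with $64K_i^q\le J_i^p$, and put $J_{i+1}=K_i\wedge J$. Stop after the step $k$ at which $J_k=J$. Since $p/q>1$, the number of steps is bounded in terms of $\eta$.

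Start with $h_0=g$. We maintain the bound

$$\|Q_NTh_{i-1}\|\le\delta_i\,\omega(N\vee J_i)\quad\text{for all }N.\tag{A.11}$$

By (A.10), it holds for $i=1$ with $\delta_1=CHJ^{\eta s}L^{-p/2}$.

At step $i$, apply Lemma A.4 at $(K_i,J_i)$ with $r=P_{K_i}Th_{i-1}$. Call the result $v_i$ and put $h_i=h_{i-1}+v_i$. The lemma applies because $h_{i-1}$ lies in $\mathcal R(P_{J_i/2})$ and depends only on $GP_{J_i/2}$. By (A.11) and (A.12),

$$\|v_i\|_\infty\preceq K_i^{q/2}\delta_i\le J_i^{p/2}\delta_i .$$

Now $P_{K_i}Th_i=0$. For $N>K_i$, (A.13) gives

$$\|Q_NTh_i\|\le\big(\delta_i+3HJ_i^{-p/2}\|v_i\|\big)\omega(N).$$

Thus (A.11) continues to hold, with $\delta_{i+1}\preceq\delta_i$. After the last step, $v=\sum_iv_i$ satisfies

$$\|T(g+v)\|\preceq\delta_1J^{-sp/q},\qquad\|v\|_\infty\preceq\delta_1J^{p/2}.$$

This is (A.1) up to the factor $J^{\eta s}$. Let $\eta\to0$ along a sequence.

*The functional.* In either case apply the last assertion of Lemma A.4 at each step, with $\zeta=\lambda(J)^{-2}$. The failure probabilities are summable over the levels $J$. Hence, almost surely for large $J$,

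$$|\langle\rho,g+v\rangle|\ge\lambda(J)^{-2k}|\langle\rho,g\rangle|,$$

where $k$ is the bounded number of steps. ∎

### A.3.4 Proofs of the main results

Since $F_0$ was arbitrary and the law of $G$ does not depend on it, properties (S$_{m_+}$), (M$_{m_-}$) and (M$_{m_-}^\rho$) hold for almost every design.

*Proof of Theorems 3.2 and 3.4.* Apply Theorems A.1 and A.2. The inequality $d_n\le\hat d_n$ follows from Theorem 3.1. In part (ii), $ts/q\ge2s>A$, so Theorem A.2(c) applies.

For the strict inequality in (iii), put $\kappa=s+p/2-m_-$. For $q\le p$ we have $\kappa<A$ and

$$b(m_-)=\frac t{t+A}\cdot\frac{t+\kappa}{2t+2\kappa+p}.$$

This expression is strictly increasing in $\kappa$ and equals $t/(2t+2A+p)$ at $\kappa=A$. ∎

*Proof of Proposition 3.1.* Propositions A.1 and A.2 do not involve $t$. If $Th=0$, then (S$_s$) gives $\|Q_Lh\|\preceq J^{sp/q-A}\|h\|\le J^{-p/2}\|h\|$ for each fixed $L$. So $h=0$. For $h\in\mathcal R(P_J)$, summing (S$_s$) over $L\le J$ gives $\|h\|\preceq J^A\|Th\|$.

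For (ii), it suffices to consider $\nu\le1$. If $\varphi\in\mathcal R((T^*T)^{\nu/2})$, the interpolation inequality gives $|\langle\varphi,h\rangle|\le C\|Th\|^\nu\|h\|^{1-\nu}$. Taking $h=g+v$ from (M$_{m_-}^\varphi$) yields $1\preceq J^{A(1-\nu)-m_-p/q}$. This is the stated restriction on $\nu$. Finally, $\mathcal R(T^*)=\mathcal R((T^*T)^{1/2})$. ∎

*Proof of Theorem 3.3.* Here $m_-=p/2$, $m_+=s$ and $A=s+p/2$. Fix a compact set $\mathcal K\subset C^{s-}$, and choose $\ell$ to be valid for all its elements.

Define $G^+$ by multiplying $\sigma_{KJ}$ by $\ell(K\vee J)\lambda(K\vee J)^4$ on the blocks $K=64J$. Define $G^-$ in the same way on the blocks $J=64K$. Both belong to $C^{s-}$ almost surely. Fix $F_0\in\mathcal K$ and a constant $c_0$. Let $H$ be as in (A.8), with the amplified blocks omitted.

*Claim 1: $F_0+c_0+G^+$ almost surely satisfies (S$_{p/2}$).*

Lemma A.2 holds with the new $\sigma_{KL}$, because no amplified block enters the operator $B$ in its proof. Fix a small $\eta\in(0,s)$. Let $L_0$ and $R$ be as in Proposition A.1, and put

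$$S=\sup_{N\ge L_0}N^{\eta-s}\|Q_Nh\|<\infty.$$

For $L_0\le L\le J$, the lemma with $K=64L$ gives

$$c\,\ell(L)\lambda(L)L^{-s-p/2}\|Q_Lh\|\le R+CHL^{-p/2}S\sum_{N>L}\ell(N)N^{-\eta}.$$

Hence

$$L^{\eta-s}\|Q_Lh\|\le CJ^{p/2+\eta}R+C_\eta HS/\lambda(L_0).$$

The same bound holds for $L>J$ by the definition of $R$. Since $\lambda(L_0)\to\infty$, we get $S\le CJ^{p/2+\eta}R$ for large $J$.

For $L<L_0$, the lemma with $K=64L_0$ gives $\|Q_Lh\|\preceq L_0^{s+p/2}(R+S)$. As $\Gamma_{p/2}(L,J)=L^sJ^{p/2}$ and $\eta$ is arbitrary, Claim 1 follows.

*Claim 2: $F_0+c_0+G^-$ almost surely satisfies (M$_s$).*

In Lemma A.3, also require $g$ to lie in the kernel of the amplified block in column $L$. This costs at most $L^p/64$ further dimensions, so the lemma and (A.10) remain valid.

Repeat the stepwise construction of Proposition A.2 with the same $J_1$ and $\delta_1$, but with $J_{i+1}=2J_i$ and $K_i=J_i/64$. Lemma A.4 applies with the new $\sigma$, because the blocks $T_{NJ_i}$ with $N>K_i$ are not amplified. Its exceptional events are handled as before.

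The first step gives $\|v_1\|\preceq J_1^{p/2}\delta_1$. Before step $i\ge2$ we have

$$P_{K_{i-1}}Th_{i-1}=0,\qquad\|Q_NTh_{i-1}\|\le\delta_i\omega(N)\quad(N\ge K_i),$$

where $\delta_2\preceq\delta_1$. The target $r$ at that step therefore lies entirely in $\mathcal R(Q_{K_i})$, the row of the amplified block. So (A.12) and (A.13) give

$$\|v_i\|\le\frac{CJ_i^{p/2}\delta_i}{\lambda(J_i)},\qquad\delta_{i+1}\le\delta_i\Big(1+\frac{CH}{\lambda(J_i)}\Big).$$

There are at most $\lambda(J)$ steps, and $\lambda(J_i)\ge\eta\lambda(J)$. Hence $\delta_i\le e^{CH/\eta}\delta_2$ throughout. At the end, $\|T(g+v)\|\preceq\delta_1J^{-s}$ and $\|v\|_\infty\preceq\delta_1J^{p/2}$. Letting $\eta\to0$ along a sequence proves Claim 2.

Now let $\pi$ be any tight probability measure on $C^{s-}$, and choose $\mathcal K$ with $\pi(\mathcal K)>0$. Choose $c_0$ so that, with positive probability, all functions in $\mathcal K+c_0+G^+$ are positive. By Claim 1 and Fubini's theorem, some translate of $\pi$ gives positive mass to the positive functions satisfying (S$_{p/2}$). That set is therefore not shy. The same argument with $G^-$ applies to (M$_s$).

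Removing the shy set on which (M$_{p/2}$) or (S$_s$) fails leaves both sets non-shy. Theorems A.1 and A.2 give the exponent $b(p/2)$ on the first set and $b(s)$ on the second. ∎

## A.4 Technical lemmas

All three lemmas use one observation. If $\|B\|_{HS}\le H$, the $(k+1)$th singular value of $B$ is at most $H/\sqrt{k+1}$. So deleting its $\lfloor d/8\rfloor$ leading singular directions leaves an operator of norm at most $3Hd^{-1/2}$.

**Lemma A.2.** *Almost surely, for all large $K$, all $L$ with $64L^p\le K^q$, and all $h\in L_2$,*

$$\tfrac14\sigma_{KL}K^{q/2}\|Q_Lh\|\le\|Q_KTh\|+3HK^{-q/2}\sum_{N:\,64N^p>K^q}\omega(K\vee N)\|Q_Nh\|.$$

*Proof.* Let $G_{KL}=Q_KGQ_L$, and define

$$B_0=\sum_{64N^p\le K^q}T_{KN}-G_{KL},\qquad B=\sum_{64N^p>K^q}\frac{T_{KN}}{\omega(K\vee N)},\qquad\tilde h=\sum_{64N^p>K^q}\omega(K\vee N)Q_Nh.$$

Then $Q_KTh=G_{KL}h+B_0h+B\tilde h$. Both $B_0$ and $B$ are independent of $G_{KL}$. Moreover, $B_0$ has rank at most $K^q/64$, and $\|B\|_{HS}\le H$.

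Let $V\subset\mathcal R(Q_K)$ be the orthogonal complement of $\mathcal R(B_0)$ and of the $\lfloor K^q/8\rfloor$ leading left singular vectors of $B$. Then $\dim V\ge K^q/4$. The projection $\Pi_V$ satisfies $\Pi_VB_0=0$ and $\|\Pi_VB\|\le3HK^{-q/2}$.

Given $V$, the matrix $\sigma_{KL}^{-1}\Pi_VG_{KL}$ is standard Gaussian, with at least $K^q/4$ rows and at most $K^q/64$ columns. By (P1), its smallest singular value is at least $K^{q/2}/4$, except with probability $e^{-K^q/128}$. These probabilities are summable over $(K,L)$. Apply $\Pi_V$ to the decomposition of $Q_KTh$ and use the Borel–Cantelli lemma. ∎

**Lemma A.3.** *For each $L$ there is $g\in\mathcal R(Q_L)$, depending only on $GQ_L$, such that $\|g\|=1$, $\|g\|_\infty\ge L^{p/2}/2$ and $\|Q_NTg\|\le3HL^{-p/2}\omega(N\vee L)$ for all $N$.*

*Proof.* Let $V\subset\mathcal R(Q_L)$ be the orthogonal complement of the $\lfloor L^p/8\rfloor$ leading right singular vectors of $\sum_N\omega(N\vee L)^{-1}T_{NL}$. Every unit vector in $V$ satisfies the last bound.

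If $(u_i)$ is an orthonormal basis of $V$, then $\int\sum_iu_i^2=\dim V\ge L^p/4$. Choose $z$ with $\sum_iu_i(z)^2\ge L^p/4$, and let $g$ be the normalization of $\sum_iu_i(z)u_i$. ∎

**Lemma A.4.** *Let $64K^q\le J^p$, and let $r\in\mathcal R(P_K)$ depend only on $GP_{J/2}$. There is $v\in\mathcal R(Q_J)$, depending only on $GP_J$, such that $P_KTv=-r$ almost surely. Except on an event of probability $C/J$,*

$$\|v\|\le4J^{-p/2}\sum_{N\le K}\sigma_{NJ}^{-1}\|Q_Nr\|,\qquad\|v\|_\infty\le C\sqrt{\lambda(J)}\,\|v\|,\tag{A.12}$$

$$\|Q_NTv\|\le3HJ^{-p/2}\omega(N\vee J)\|v\|\quad\text{for all }N>K.\tag{A.13}$$

*Moreover, let $\rho\in L_2$ be fixed, let $0<\zeta<1$, and let $y$ be a real random variable depending only on $GP_{J/2}$. Then $\Pr(|y+\langle\rho,v\rangle|<\zeta|y|)\le\zeta$.*

*Proof.* Let $V\subset\mathcal R(Q_J)$ consist of the vectors in the kernel of $P_KT_0$ that are orthogonal to the $\lfloor J^p/8\rfloor$ leading right singular vectors of $\sum_{N>K}\omega(N\vee J)^{-1}T_{NJ}$. Then $\dim V\ge J^p/4$, and every $v\in V$ satisfies (A.13).

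The triple $(V,r,y)$ is independent of $P_KGQ_J$. Condition on it. On $V$ we have $P_KT=\Sigma\Xi$, where $\Sigma=\sum_{N\le K}\sigma_{NJ}Q_N$ and $\Xi$ is a $K^q\times\dim V$ standard Gaussian matrix. Put

$$v=-\Xi^*(\Xi\Xi^*)^{-1}\Sigma^{-1}r.$$

Then $P_KTv=-r$. By (P1), the first bound in (A.12) fails with probability at most $e^{-J^p/128}$.

The law of $\Xi$ is invariant under rotations of $V$. So, given $\|v\|$, the direction of $v$ is uniform in $V$. By (W2), evaluation at a point has norm at most $CJ^{p/2}$ on $V$. Property (P2) and a union bound over the grid in (W2) give the second bound in (A.12).

Finally, $\langle\rho,v\rangle$ is conditionally symmetric and unimodal. Such a variable falls within $\zeta|y|$ of $-y$ with probability at most $\zeta/(1+\zeta)$. ∎
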